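\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\calI}{\mathcal{I}}

\title{Numerical stability of circulant and rotation matrix embeddings via Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramamoorthy and Tang constructed codes for distributed matrix computation whose recovery matrices have polynomially bounded condition number when the number of stragglers is fixed. Their central theorem says that, for odd $q$, an $m\times m$ Vandermonde matrix on distinct $q$-th roots of unity has condition number $O(q^{q-m+5.5})$. We prove the stronger bound $q^{q-m}$, for all $1\le m\le q$, by a single chain of inequalities. The proof multiplies by the erasure polynomial and applies Parseval's identity on the roots of $z^q=1$ and of $z^q=-1$. It needs no formula for the inverse matrix. When $m<q$, one further step lowers the exponent to $q-m-\frac12$, which is best possible for fixed $q-m$. We also give short derivations of the guarantees for all four of their schemes. With $n$ workers and $s$ stragglers, the rotation schemes with angle $2\pi/n$ have condition number at most $n^s$. For prime $n$, so does the circulant scheme on its space of precoded messages.
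\end{abstract}

\section{Introduction}
A matrix product that is spread over many machines can be held up by a few slow ones, called stragglers. Coded computation avoids the wait by assigning redundant tasks, so that any sufficiently large set of responses determines the product \cite{Lee18,Yu17}. In polynomial codes the responses are values of a polynomial, and decoding means solving a Vandermonde system. If the evaluation points are real, the condition number of this system is exponential in its size \cite{Pan16}.

Ramamoorthy and Tang \cite{RT} proposed evaluating at rotation matrices or circulant permutation matrices. The workers then use real arithmetic, while the decoder faces Vandermonde systems on roots of unity. Each of their stability guarantees comes from one estimate, \cite[Theorem~1]{RT}: if $q$ is odd, $m<q$, and $\bfV$ is an $m\times m$ Vandermonde matrix on distinct $q$-th roots of unity, then its condition number satisfies
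\begin{align}
\kappa(\bfV)\le O(q^{q-m+5.5}). \label{eq:RT}
\end{align}

The purpose of this paper is to prove (\ref{eq:RT}) in a few lines, in the stronger form $\kappa(\bfV)\le q^{q-m}$. Parseval's identity computes the norm of a polynomial from its values at all the $q$-th roots of unity, and the difficulty is that $q-m$ of these values are missing. We multiply by a polynomial that vanishes at the missing roots, so that the missing values no longer matter. We then remove this factor on the grid that lies halfway between the roots, where it cannot be too small.

Section~\ref{sec:form} fixes the model and Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:schemes} opens with the new proof, which can be read by itself, and then applies it to three schemes of \cite{RT}. Section~\ref{sec:general} treats the fourth. Section~\ref{sec:comps} examines how tight the bound is, and Section~\ref{sec:concl} concludes. The Appendix determines the optimal exponent.

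\section{Problem Formulation}
\label{sec:form}
We use the model of \cite{RT}. A master node holds $\bfA\in\mathbb{R}^{t\times r}$ together with $\bfx\in\mathbb{R}^t$ or $\bfB\in\mathbb{R}^{t\times w}$, and wants $\bfA^T\bfx$ or $\bfA^T\bfB$. It cuts the matrices into equal blocks, whose numbers are assumed to divide the relevant dimensions, and sends linear combinations of the blocks to $n$ workers. Each worker returns products of what it received. A scheme has \emph{threshold} $\tau$ if every set of $\tau$ responses determines the result. It then tolerates $s=n-\tau$ stragglers. The matrix of the linear system solved by the master is the \emph{recovery matrix}.

\begin{definition}{\it Condition number.}
For an invertible linear map between finite-dimensional inner product spaces, $\kappa$ is the ratio of its largest singular value to its smallest.
\end{definition}

The task is to bound $\kappa$ for the recovery matrices of all sets of $\tau$ workers.

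\section{Background, Related Work and Summary of Contributions}
\label{sec:background}
Polynomial codes \cite{Yu17} attain the optimal threshold $k_Ak_B$ when $\bfA$ and $\bfB$ are split into $k_A$ and $k_B$ block-columns. Entangled polynomial codes \cite{Yu20} also split the rows. The schemes of \cite{RT} are numerically stable counterparts of these codes. In discussing bounds on $\kappa(\bfV)$, we write $d=q-m$ for the number of missing roots.

The proof of (\ref{eq:RT}) in \cite{RT} starts from Pan's factorization of $\bfV^{-1}$ through the inverse of a Cauchy matrix \cite{Pan16}. It inserts a formula for the entries of that inverse, and estimates them through the distances between the $q$-th roots of unity and the roots of $z^m=-1$. The parity of $q$ is what keeps these two sets apart. Makkonen and Hollanti \cite[Theorem~3]{MH} improved the bound to $O(q^{d+2})$ for fixed $d$.

Barnett \cite{Barnett} gave exponential lower bounds for contiguous submatrices of the Fourier matrix, and Shah and Urschel \cite{SU} found the exact exponential rate in the square case. Their upper bound \cite[Corollary~1.2]{SU} covers every $\bfV$ considered here, and for fixed $d$ it reads $q^{d+O(1)}$. Its proof uses Lagrange polynomials, logarithmic potentials and Riemann sums. For fixed $d$ one could also pass to the complementary $d\times d$ block of the Fourier matrix, as Barnett does for contiguous submatrices, and apply Gautschi's bound on Vandermonde inverses \cite{Gautschi} to that block. This route reaches the order $q^{d-1/2}$, so we claim no priority for that order.

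The algebraic step in our proof comes from erasure decoding. Marvasti et al.\ \cite{Marvasti} use the erasure polynomial to restore missing samples. Selva \cite{Selva} bases an FFT algorithm on the fact that its product with the signal has degree less than $q$ and is known on the whole grid. Dividing the erasure polynomial out on a shifted grid is a known device in Reed--Solomon decoding over finite fields \cite{Buterin}. An auxiliary grid rotated by half a step also appears in \cite{RT}, with $m$ points where we take $q$.

\subsection{Summary of contributions}
Our observation is that passing between the two $q$-point grids is an isometry. The condition number is therefore controlled by the size of the erasure polynomial alone.
\begin{itemize}
\item Theorem~\ref{thm:main} gives $\kappa(\bfV)\le q^d$ with no restriction on $d$ or on the parity of $q$. The proof uses a geometric sum and the inequality $\sin(\pi x/2)\ge x$ on $[0,1]$. It involves no inverse matrix, interpolation formula or comparison of matrix norms.
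\item Theorems~\ref{thm:mv}--\ref{thm:gen} recover \cite[Theorems~2--5]{RT} with the improved bound. The schemes, and the idea of diagonalizing them, are due to Ramamoorthy and Tang. We carry out the diagonalization once for all four.
\item Theorem~\ref{thm:sharp} shows that a variant of the same argument gives the optimal exponent $d-\frac12$ for each fixed $d\ge1$.
\end{itemize}
None of our theorems depends on a cited result.

\section{Numerical Stability of the Distributed Matrix Computation Schemes}
\label{sec:schemes}
Let $[m]=\{0,\dots,m-1\}$, $\mathrm{i}=\sqrt{-1}$ and $\omega=e^{2\pi\mathrm{i}/q}$. We identify a polynomial $f$ with its row vector of coefficients, and $\|f\|$ is the Euclidean norm of this vector.

\begin{definition}{\it Vandermonde matrix.}
The Vandermonde matrix on a set $S$ of $m$ complex numbers is $\bfV=(z^k)_{k\in[m],\,z\in S}$. Thus $f\bfV=(f(z))_{z\in S}$ whenever $\deg f<m$.
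\end{definition}

\begin{definition}{\it The two grids.}
Let $\Omega=\{z:z^q=1\}$ and $\Omega'=\{z:z^q=-1\}=e^{\pi\mathrm{i}/q}\,\Omega$.
\end{definition}

On either grid, the geometric sum $\sum_z z^k$ vanishes for $0<|k|<q$. Expanding $|h(z)|^2$ therefore gives Parseval's identity
\begin{align}
\sum_{z\in\Omega}|h(z)|^2=q\|h\|^2=\sum_{z\in\Omega'}|h(z)|^2
\qquad\text{whenever }\deg h<q. \label{eq:parseval}
\end{align}

\begin{theorem}
\label{thm:main}
Let $1\le m\le q$ and $d=q-m$, and let $\bfV$ be the Vandermonde matrix on an $m$-element set $S\subseteq\Omega$. All singular values of $\bfV$ lie in $[q^{1/2-d},\,q^{1/2}]$. In particular,
\begin{align*}
\kappa(\bfV)\le q^{q-m}.
\end{align*}
\end{theorem}

\begin{proof}
Consider the erasure polynomial
\begin{align*}
g(z)=\prod_{\alpha\in\Omega\setminus S}\frac{z-\alpha}{2}.
\end{align*}
It vanishes on $\Omega\setminus S$, and $|g|\le1$ on $S$. The angle between $z\in\Omega'$ and $\alpha\in\Omega$ is at least $\pi/q$, so $|z-\alpha|/2\ge\sin\frac{\pi}{2q}\ge\frac1q$. Hence $|g|\ge q^{-d}$ on $\Omega'$.

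Let $\deg f<m$ and $\|f\|=1$. Then $\deg(fg)<q$, so (\ref{eq:parseval}) applies to both $f$ and $fg$, and
\begin{align}
q^{1-2d}=q^{-2d}\sum_{\Omega'}|f|^2
\;\le\;\sum_{\Omega'}|fg|^2
=\sum_{\Omega}|fg|^2
\;\le\;\underbrace{\sum_{S}|f|^2}_{\|f\bfV\|^2}
\;\le\;\sum_{\Omega}|f|^2=q. \label{eq:chain}
\end{align}
Thus $q^{1/2-d}\le\|f\bfV\|\le q^{1/2}$ for every unit vector $f$.
\end{proof}

This proves (\ref{eq:RT}), with implied constant $1$, whether or not $d$ is fixed.

We now turn to the schemes. The interval in Theorem~\ref{thm:main} does not depend on $S$, so the bound passes to direct sums. The following lemma puts this in the form we need.

\begin{lemma}
\label{lem:block}
Let $1\le\tau\le q$, let $\bfT_0,\dots,\bfT_{\tau-1}$ be $\ell\times\ell$ matrices, and let $E\subseteq\mathbb{C}^{1\times\ell}$ be a nonzero subspace with a given orthonormal basis. Suppose that for each basis vector $\bfv$ there are a primitive $q$-th root of unity $\xi$ and an ordering $e_0,\dots,e_{\tau-1}$ of $\tau$ consecutive integers such that $\bfv\bfT_a=\xi^{e_a}\bfv$ for all $a$. Then for every $\tau$-element set $\calI\subseteq[q]$, the equations
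\begin{align}
\bfc_j=\sum_{a\in[\tau]}\bfm_a\bfT_a^{\,j},\qquad j\in\calI, \label{eq:system}
\end{align}
define an invertible map $(\bfm_a)\mapsto(\bfc_j)$ on $E^\tau$ with condition number at most $q^{q-\tau}$.
\end{lemma}

\begin{proof}
Expand each $\bfm_a$ and $\bfc_j$ in the given basis. The map becomes an orthogonal direct sum of the matrices $(\xi^{je_a})_{a\in[\tau],\,j\in\calI}$, one for each $\bfv$. In such a matrix, sort the rows by $e_a$ and divide column $j$ by $\xi^{j\min_a e_a}$. This preserves singular values and produces the Vandermonde matrix on the distinct roots $\xi^j$, $j\in\calI$. By Theorem~\ref{thm:main}, the singular values of all the summands lie in $[q^{1/2-(q-\tau)},\,q^{1/2}]$.
\end{proof}

From here on the workers are indexed by $j\in[n]$, and $\calI$ is the set of those that respond. For each scheme we assume $\tau\le n\le q$, where $\tau$ is its stated threshold.

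\begin{definition}{\it Rotation matrix.}
Let
\begin{align*}
\bfR=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad\theta=\frac{2\pi}{q}.
\end{align*}
The orthonormal vectors $\bfv_\pm=(1,\pm\mathrm{i})/\sqrt2$ satisfy $\bfv_\pm\bfR=\omega^{\pm1}\bfv_\pm$.
\end{definition}

\begin{definition}{\it Circulant permutation matrix.}
Let $\bfP$ be the $q\times q$ matrix that shifts a row vector cyclically one place to the right. The orthonormal vectors $\bfv_k=(\omega^{-kl})_{l\in[q]}/\sqrt q$, $k\in[q]$, satisfy $\bfv_k\bfP=\omega^k\bfv_k$.
\end{definition}

\subsection{Distributed Matrix-Vector Multiplication}

\subsubsection{Rotation Matrix Embedding}
Split $\bfA$ into $2k_A$ block-columns $\bfA_{\langle a,u\rangle}$, with $a\in[k_A]$ and $u\in[2]$. Worker $j$ stores
\begin{align}
\hat{\bfA}_{\langle j,l\rangle}=\sum_{a,u}\bfR^{aj}(u,l)\,\bfA_{\langle a,u\rangle},\qquad l\in[2], \label{eq:encA}
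\end{align}
and returns the vectors $\hat{\bfA}_{\langle j,l\rangle}^T\bfx$. Its storage is a fraction $1/k_A$ of the size of $\bfA$.

\begin{theorem}
\label{thm:mv}
This scheme has threshold $k_A$, and every recovery matrix has condition number at most $q^{q-k_A}$.
\end{theorem}

\begin{proof}
Fix a coordinate of the returned vectors. Let $\bfm_a$ list that coordinate of $\bfA_{\langle a,u\rangle}^T\bfx$ for $u\in[2]$, and let $\bfc_j$ list that coordinate of the responses of worker $j$. By (\ref{eq:encA}), these satisfy (\ref{eq:system}) with $\bfT_a=\bfR^a$. Apply Lemma~\ref{lem:block} with the basis $\bfv_\pm$, $\xi=\omega^{\pm1}$ and $e_a=a$.
\end{proof}

\subsubsection{Circulant Permutation Embedding}
Let $q$ be prime. Split $\bfA$ into block-columns $\bfA_{\langle a,u\rangle}$, with $a\in[k_A]$ and $u\in[q-1]$. Precode by appending $\bfA_{\langle a,q-1\rangle}=-\sum_{u\in[q-1]}\bfA_{\langle a,u\rangle}$. Then encode by (\ref{eq:encA}), with $\bfP$ in place of $\bfR$ and $u,l\in[q]$. The storage fraction is $q/(k_A(q-1))$.

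Because of the precoding, each vector $\bfm_a$, now of length $q$, lies in the space $E$ of vectors whose entries sum to zero. As in \cite{RT}, the condition number refers to the system on $E^{k_A}$, that is, with the zero frequency removed.

\begin{theorem}
\label{thm:circ}
For prime $q$, this scheme has threshold $k_A$, and every recovery map on $E^{k_A}$ has condition number at most $q^{q-k_A}$. It can be inverted by a discrete Fourier transform of each $\bfc_j$, followed by $q-1$ polynomial interpolations and inverse transforms.
\end{theorem}

\begin{proof}
The system is (\ref{eq:system}) with $\bfT_a=\bfP^a$. The vectors $\bfv_1,\dots,\bfv_{q-1}$ form an orthonormal basis of $E$. Each of their eigenvalues $\xi=\omega^k$ is primitive because $q$ is prime, so Lemma~\ref{lem:block} applies with $e_a=a$. The change of basis in its proof is the discrete Fourier transform, and each of the $q-1$ summands is an interpolation problem.
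\end{proof}

\subsection{Distributed Matrix-Matrix Multiplication}
Encode $\bfA$ by (\ref{eq:encA}), and split $\bfB$ into $2k_B$ block-columns in the same way. Worker $j$ also stores
\begin{align*}
\hat{\bfB}_{\langle j,l\rangle}=\sum_{b\in[k_B],\,u\in[2]}\bfR^{k_Abj}(u,l)\,\bfB_{\langle b,u\rangle},\qquad l\in[2],
\end{align*}
and returns the four products $\hat{\bfA}_{\langle j,l\rangle}^T\hat{\bfB}_{\langle j,l'\rangle}$. The storage fractions are $1/k_A$ and $1/k_B$.

\begin{theorem}
\label{thm:mm}
This scheme has threshold $k_Ak_B$, and every recovery matrix has condition number at most $q^{q-k_Ak_B}$.
\end{theorem}

\begin{proof}
Fix an entry of the returned matrices. Let $\bfm_{(a,b)}$ list that entry of the four products $\bfA_{\langle a,u\rangle}^T\bfB_{\langle b,u'\rangle}$. Multiplying the two encodings gives (\ref{eq:system}), indexed by the pairs $(a,b)$, with $\bfT_{(a,b)}=\bfR^a\otimes\bfR^{k_Ab}$. The four orthonormal vectors $\bfv_\pm\otimes\bfv_\pm$ are eigenvectors of this matrix, with eigenvalues $\omega^{\pm a\pm k_Ab}$. For each choice of the two signs, $\pm a$ runs over $k_A$ consecutive integers and $\pm b$ over $k_B$ consecutive integers. The exponent therefore runs once over $k_Ak_B$ consecutive integers, and Lemma~\ref{lem:block} applies with $\xi=\omega$.
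\end{proof}

\section{Generalized Distributed Matrix Multiplication}
\label{sec:general}
The last scheme of \cite{RT} splits rows as well as columns. Write $\bfA=[\bfA_{i,a}]$ and $\bfB=[\bfB_{i,b}]$, with $i\in[p]$, $a\in[k_A]$ and $b\in[k_B]$. Each block has $2\zeta=t/p$ rows and corresponds to a stacked pair of blocks in \cite{RT}. The master wants the matrices $\bfC_{a,b}=\sum_i\bfA_{i,a}^T\bfB_{i,b}$.

Let $\bfU=\bfR\otimes\bfI_\zeta$. Worker $j$ stores the real matrices
\begin{align*}
\hat{\bfA}_j=\sum_{i,a}\bfU^{-j((a-1)p+i+1)}\bfA_{i,a},\qquad
\hat{\bfB}_j=\sum_{i',b}\bfU^{j(p-1-i'+bpk_A)}\bfB_{i',b},
\end{align*}
and returns $\hat{\bfA}_j^T\hat{\bfB}_j$. The storage fractions are $1/(pk_A)$ and $1/(pk_B)$.

\begin{theorem}
\label{thm:gen}
This scheme has threshold $\tau=2pk_Ak_B-1$, and every recovery matrix has condition number at most $q^{q-\tau}$.
\end{theorem}

\begin{proof}
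Let $\Pi_\pm=(\bfv_\pm^*\bfv_\pm)\otimes\bfI_\zeta$, where $*$ is the conjugate transpose. Then $\Pi_++\Pi_-=\bfI$ and $\bfU^k=\omega^k\Pi_++\omega^{-k}\Pi_-$. Since $\bfU^T=\bfU^{-1}$, worker $j$ returns $\bfF(\omega^j)$, where
\begin{align*}
\bfF(z)=\sum_{i,i',a,b}\bfA_{i,a}^T\left(z^e\Pi_++z^{-e}\Pi_-\right)\bfB_{i',b},\qquad e=p(a+k_Ab)+i-i'.
\end{align*}
With $D=pk_Ak_B-1$ we have $-D\le 1-p\le e\le D$, so $\bfF(z)=\sum_{|k|\le D}\bfF_kz^k$. The recovery matrix for these $\tau=2D+1$ coefficients is $(\omega^{kj})_{|k|\le D,\,j\in\calI}$. By Lemma~\ref{lem:block} with $\ell=1$, it is invertible and satisfies the stated bound.

It remains to read off $\bfC_{a,b}$. Put $k=p(a+k_Ab)$. Since $|i-i'|<p$, the terms with $e=k$ are exactly those with this pair $(a,b)$ and $i=i'$. For $k=0$ this gives $\bfF_0=\bfC_{0,0}$. Otherwise $k\ge p$, so no term has $e=-k$. Then $\bfF_{\pm k}=\sum_i\bfA_{i,a}^T\Pi_\pm\bfB_{i,b}$, and hence $\bfC_{a,b}=\bfF_k+\bfF_{-k}$.
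\end{proof}

\section{Comparisons and Sharpness}
\label{sec:comps}
Theorem~\ref{thm:main} has no parity condition, so the rotation schemes can always take $q=n$. The circulant scheme can do so when $n$ is prime. Theorems~\ref{thm:mv}--\ref{thm:gen} then give the bound $n^s$, in place of $O(n^{s+5.5})$. The next result, proved in the Appendix, shows that the exponent can be lowered by exactly $\frac12$.

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $d\ge1$.
\begin{itemize}
\item[(i)] All singular values of $\bfV$ lie in $[q^{1-d},\,q^{1/2}]$, so $\kappa(\bfV)\le q^{d-1/2}$.
\item[(ii)] If the missing roots are $1,\omega,\dots,\omega^{d-1}$, then
\begin{align*}
\kappa(\bfV)\ge\frac{q^{d-1/2}}{\sqrt2\,(2\pi)^{d-1}(d-1)!}.
\end{align*}
\end{itemize}
\end{theorem}

Part (i) can replace Theorem~\ref{thm:main} in the proof of Lemma~\ref{lem:block}. Moreover, each of the four schemes has a summand with $\xi=\omega$. Part (ii) applies to that summand when $q=n$ and workers $0,\dots,s-1$ are the stragglers. Thus for $q=n$ and fixed $s\ge1$, the worst-case condition number is $\Theta(n^{s-1/2})$. Table~\ref{tab:num} sets these bounds beside the values measured by Ramamoorthy and Tang.

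\begin{table}[h]
\centering
\caption{Worst-case condition numbers for $q=n$. Bounds are rounded outward.}
\label{tab:num}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Scheme & $n$ & $s$ & Lower, Thm.~\ref{thm:sharp}(ii) & Measured in \cite{RT} & Upper, Thm.~\ref{thm:sharp}(i) & Upper, Thm.~\ref{thm:main}\\ \hline
Matrix-vector & 31 & 2 & 19 & 55 & 173 & 961\\ \hline
Matrix-matrix & 31 & 3 & 47 & 404 & 5351 & 29791\\ \hline
Generalized & 17 & 2 & 7 & 22 & 71 & 289\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The chain (\ref{eq:chain}) also yields a factorial saving. Seen from a point of $\Omega'$, the points of $\Omega$ lie at angles equal to $\pi/q$ times $1,1,3,3,5,\dots$. For $d\ge1$ this gives $|g|\ge(d-1)!\,q^{-d}$ on $\Omega'$, and so $\kappa(\bfV)\le q^d/(d-1)!$.

The proof in \cite{RT} ends with the expression $q^{d+5.5}/(2^{d-1}d!)$, whose denominator is treated there as a constant. The power of $2$ is not part of the statement (\ref{eq:RT}), and it cannot be kept for all $d$. Indeed, the expression is at most $2q^{5.5}e^{q/2}<2q^{5.5}(1.65)^q$, while $\lceil q/2\rceil$ consecutive roots give $\kappa(\bfV)>(1.79)^q$ for large $q$ \cite[Corollary~1.3]{SU}.
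\end{remark}

\section{Conclusions and Future Work}
\label{sec:concl}
The Vandermonde bound of Ramamoorthy and Tang follows from Parseval's identity on two interlaced grids and two pointwise bounds on the erasure polynomial. A small variation gives the exact order of the worst-case condition number for a fixed positive number of missing roots.

When a constant fraction of the workers may straggle, the exponential ill-conditioning of these schemes is real \cite{Barnett,SU}, so progress in that regime requires a different construction or a weaker guarantee. It would also be of interest to adapt (\ref{eq:chain}) to other polynomial bases, with a pair of interlaced quadrature rules in place of $\Omega$ and $\Omega'$.

\appendix

\subsection{Proof of Theorem \ref{thm:sharp}(i)}
\begin{proof}
Choose $\beta\in\Omega\setminus S$ and leave its factor out of the erasure polynomial:
\begin{align*}
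g_\beta(z)=\prod_{\alpha\in\Omega\setminus(S\cup\{\beta\})}\frac{z-\alpha}{2}.
\end{align*}
As before, $|g_\beta|\le1$ on $S$ and $|g_\beta|\ge q^{1-d}$ on $\Omega'$. If $\deg f<m$, then $zf(z)g_\beta(z)$ is a combination of $z,\dots,z^{q-1}$, so its sum over $\Omega$ is zero. That is,
\begin{align}
\beta f(\beta)g_\beta(\beta)=-\sum_{z\in S}zf(z)g_\beta(z). \label{eq:check}
\end{align}
By Cauchy--Schwarz, $|f(\beta)g_\beta(\beta)|^2\le m\|f\bfV\|^2$. For $\|f\|=1$, identity (\ref{eq:parseval}) now gives
\begin{align*}
q\cdot q^{2-2d}\le\sum_{\Omega'}|fg_\beta|^2=\sum_{\Omega}|fg_\beta|^2\le(m+1)\|f\bfV\|^2\le q\|f\bfV\|^2.
\end{align*}
Hence $\|f\bfV\|\ge q^{1-d}$. The upper bound $q^{1/2}$ is part of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(ii)}
\begin{proof}
Take $\beta=1$ and put $N=\sum_S|g_1|^2>0$. Since $\bfV$ is invertible, there is a polynomial $f$ of degree less than $m$ with $f(z)=\overline{zg_1(z)}$ on $S$. Then $\|f\bfV\|^2=N$, and (\ref{eq:check}) gives $|f(1)|\,|g_1(1)|=N$.

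The first row of $\bfV$ consists of ones, so its largest singular value is at least $\sqrt m$. Also $|f(1)|\le\sqrt m\,\|f\|$. Therefore
\begin{align*}
\kappa(\bfV)^2\ge\frac{m\|f\|^2}{\|f\bfV\|^2}\ge\frac{|f(1)|^2}{N}=\frac{N}{|g_1(1)|^2}.
\end{align*}
The leading coefficient of $g_1$ is $2^{1-d}$, so (\ref{eq:parseval}) gives $N+|g_1(1)|^2=q\|g_1\|^2\ge4^{1-d}q$. Moreover,
\begin{align*}
|g_1(1)|=\prod_{j=1}^{d-1}\sin\frac{\pi j}{q}\le(d-1)!\left(\frac{\pi}{q}\right)^{d-1}.
\end{align*}
Since $\kappa(\bfV)\ge1$, we conclude that
\begin{align*}
2\kappa(\bfV)^2\ge\kappa(\bfV)^2+1\ge\frac{4^{1-d}q}{|g_1(1)|^2}\ge\frac{q^{2d-1}}{\big((2\pi)^{d-1}(d-1)!\big)^2}.
\end{align*}
Taking square roots gives the stated bound.
\end{proof}

\end{document}
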